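# A Short Proof of the Validity of the Moment-Oriented Bootstrap with Cross-Validated Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Sommerfeld's theorem that the moment-oriented bootstrap consistently estimates the distribution of a kernel regression estimator when all bandwidths are chosen by full cross-validation. As in the original, the design is equally spaced, the errors are independent with moments of all orders, and the regression function is smooth and not reproduced exactly by the smoothers. One limit theorem, based on one maximal inequality, treats the sample, the pilot bandwidth and the resample. We make explicit the regularity required of the boundary kernels, which the original leaves implicit, and show that the theorem can fail without it.

## 1 Introduction

Let observations
$$Y_i=m(x_i)+\epsilon_i,\qquad 1\le i\le n, \tag{1.1}$$
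be taken at equally spaced points of $[0,1]$ with $|x_i-i/n|\le 1/n$. The errors are independent and centred, with variances $\mu_2(x_i)$. A confidence interval is wanted for $m(x_0)$, where $x_0\in(0,1)$ is fixed.

Härdle & Marron (1991) obtain such intervals by a wild bootstrap around an oversmoothed pilot estimate. Neumann (1992, 1995) treats normal approximations with data-driven bandwidths. Sommerfeld (1997, Theorem 4.1) states that the moment-oriented bootstrap of Bunke (1997) is consistent when every bandwidth is cross-validated, including the one used in the resample. Hall & Kang (2001) study resampled bandwidths in density estimation.

The only proof of Sommerfeld's theorem known to us is the original one. It first treats nonrandom bandwidths, separately in the sample and in the resample, using consistency of the $k$-th derivative of the pilot. It then passes to random bandwidths by importing the rate $n^{-1/10}$ for the selector from Neumann (1992). This rate has to be carried over to the resample and, by a generalization of Whittle's inequalities, to dependent data.

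Our proof needs no convergence rate for a selector, no derivative estimate and no analysis of the bandwidths for the third and fourth moments. We prove a limit theorem for cross-validated estimators which uses only four error moments and tolerates a small perturbation of $m$. Conditionally on the data, the resample is an instance of it. Nothing about bandwidth selection or kernel estimators is quoted. Beyond textbook probability we use only Bonami's inequality for random signs.

The individual devices are known. Uniform comparison of a selection criterion with a risk goes back to Rice (1984) and Härdle & Marron (1985). Lee, Ryu, Lee & Jeon (2026) find the limit of a cross-validated bandwidth under four moments for a fixed regression function. Equicontinuity in the bandwidth is used by Boente & Fraiman (1995) and Martins-Filho & Saraiva (2014). Our maximal inequality is a symmetrization and chaining argument in the manner of Jain & Marcus (1975) and of Nolan & Pollard (1987), who applied the method to cross-validation.

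Sections 2 to 4 contain the definitions and statements, Section 5 the proofs, and Section 6 the maximal inequality.

## 2 Kernel smoothers and estimation of the error moments

Functions are identified with their vectors of values at $x_1,\dots,x_n$. We write $\langle y,z\rangle=n^{-1}\sum y_iz_i$, $\|y\|^2=\langle y,y\rangle$ and $\|y\|_\infty=\max|y_i|$. Positive constants $c,C$ do not depend on $n$, on indices or on bandwidths, and $n$ is always large. We assume:

**(A1)** $m\in C^{k+2}[0,1]$ with $k\ge2$, the function $\mu_2$ is positive and Lipschitz continuous on $[0,1]$, and $\sup_{n,i}E|\epsilon_i|^p<\infty$ for every $p$.

A *kernel of order $k$* is a function $K$ with $\int v^kK(v)\,dv\ne0$, together with uniformly bounded boundary versions $K_q$, $q\ge0$. These vanish outside $[-1,\min(q,1)]$, equal $K$ for $q\ge1$, and satisfy $\int K_q=1$ and $\int v^lK_q(v)\,dv=0$ for $0<l<k$. For $0<h\le1/2$ put
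$$S_hf(x)=\int K_{x/h}(v)f(x-hv)\,dv,\qquad 0\le x\le1-h .$$
On $[1-h,1]$ one uses right boundary kernels, subject to the mirror images of all our conditions. Thus $S_h$ reproduces polynomials of degree less than $k$. Every kernel used below satisfies:

**(A2)** For some $\gamma\in(0,1]$, $|K(v)-K(v')|\le C|v-v'|^\gamma$ on $\mathbb R$ and $\int|K_q-K_{q'}|\le C|q-q'|^\gamma$.

For continuous $f$, the map $(h,x)\mapsto S_hf(x)$ is then continuous on $[0,1/2]\times[0,1]$, with $S_0f=f$.

Let $I_j$ be the set of points of $[0,1]$ nearest to $x_j$. The smoother of Gasser & Müller (1979) is
$$W_hy(x)=\sum_jw_j(x,h)y_j,\qquad w_j(x,h)=S_h1_{I_j}(x).$$
Full cross-validation uses two matrices.

- $(A_hy)_i$ is the value of $W_hy(x_i)$ after $y_i$ has been replaced by $(y_{i-1}+y_{i+1})/2$.
- $(\tilde A_hy)_i$ is its value after $y_{i-1},y_i,y_{i+1}$ have been replaced by $(y_{i-2}+y_{i+2})/2$.

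Near the ends, the one available value takes the place of the average. (We read the minus signs in Sommerfeld's replacement rules as misprints.)

Bandwidths are arbitrary measurable minimizers over $[0,1/2]$. For $h\le1/(4n)$ we have $W_hy(x_i)=y_i$, so the criteria are constant there. The proofs show that $1/(4n)$ is a minimizer only with probability tending to zero. We may therefore work on $H=[1/(4n),1/2]$.

Since $w_j(x,h)$ is the integral of a kernel over $(x-I_j)/h$, for $h,h'\in H$ we have
$$|w_j(x,h)|\le\frac C{nh}1\{|x-x_j|\le Ch\},\qquad |w_j(x,h)-w_j(x,h')|\le Cn^2|h-h'|^\gamma. \tag{2.1}$$
Let $A$ be $A_h$ or $\tilde A_h$. Its rows sum to one, and its $(i,j)$ entry obeys (2.1) with $x=x_i$. Hence its absolute row and column sums are bounded, and the entries of $A^TA$ obey the first bound in (2.1). If $f$ has Lipschitz constant $L$, then
$$W_hf,\ A_hf\ \text{ and }\ \tilde A_hf\ \text{ differ from } S_hf \text{ by at most } CL/n. \tag{2.2}$$

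To estimate the variance put $U_i=(Y_i-Y_{i-1})^2/2$ for $i\ge2$, and $U_1=U_2$. Using a kernel of order $r\ge2$, let $\hat\lambda$ minimize $\|U-\tilde A_\lambda U\|^2$ and set $\hat\mu_2=W_{\hat\lambda}U$.

**Lemma 2.1** *Under (A1) and (A2), $\|\hat\mu_2-\mu_2\|_\infty=o_P(1)$.*

The estimates $\hat\mu_3,\hat\mu_4$ are kernel smooths of local estimates of degree three and four in the observations. We need nothing about $\hat\mu_3$. About $\hat\mu_4$ we need only
$$\|\hat\mu_4\|_\infty\le C(1+\|Y\|_\infty)^4, \tag{2.3}$$
which by (2.1) holds whatever bandwidth is selected.

## 3 Convergence of cross-validated estimators

Fix a kernel of order $k$. Sommerfeld's nondegeneracy condition is:

**(A3)** $\int_0^1(S_hm-m)^2\,dx>0$ for $0<h\le1/2$.

Define
$$a=n^{-1/(2k+1)},\qquad \rho(h)=h^{2k}+\frac1{nh},\qquad \beta=\frac{(-1)^k}{k!}\int v^kK(v)\,dv,$$
$$c_1=\beta^2\int_0^1(m^{(k)})^2,\qquad c_2=\int K^2\int_0^1\mu_2 .$$
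By (A3), $m$ is not a polynomial of degree less than $k$, so $c_1>0$. Let $t_0$ be the unique minimizer of $c_1t^{2k}+c_2/t$ over $t>0$, and put
$$h_0=t_0a,\qquad B=t_0^{k+1/2}\beta\, m^{(k)}(x_0),\qquad V=\mu_2(x_0)\int K^2 .$$

**Proposition 3.1** *Let $m\in C^k[0,1]$ with $k\ge2$, let $\mu_2$ be positive and continuous, and assume (A2) and (A3). For each $n$ let $y_i=f(x_i)+e_i$, where $f=m+d$ is nonrandom and the $e_i$ are independent and centred. Both $d$ and the laws of the $e_i$ may depend on $n$. Suppose that*
$$\max_i|Ee_i^2-\mu_2(x_i)|+a\max_iEe_i^4\to0, \tag{3.1}$$
$$\|d\|_\infty+\sup_{h\in H}\frac{\|A_hd-d\|^2+a^{9/10}\|A_hd-d\|_\infty^2}{\rho(h)}\to0, \tag{3.2}$$
$$\sup_{h\in H,\ h\le2h_0}a^{-k}|W_hd(x_0)-d(x_0)|\to0. \tag{3.3}$$
*If $\hat h$ minimizes $\|y-A_hy\|^2$, then $\hat h/h_0\to1$ in probability and*
$$\sqrt{n\hat h}\,\big(W_{\hat h}y(x_0)-f(x_0)\big)\xrightarrow{d}N(B,V).$$

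## 4 The bootstrap with data-driven bandwidths

Write $\hat m_h=W_hY$, with the kernel of order $k$. The procedure is as follows.

- The bandwidth $\hat h$ minimizes $\|Y-A_hY\|^2$.
- The pilot bandwidth $\hat g$ is a fixed positive multiple, capped at $1/2$, of the minimizer of the same criterion for a kernel of order $k+2$.
- The resample is $Y_i^*=\hat m_{\hat g}(x_i)+\epsilon_i^*$. Under the conditional law $P_*$ the $\epsilon_i^*$ are independent, with first four moments $0,\hat\mu_2(x_i),\hat\mu_3(x_i),\hat\mu_4(x_i)$. If no law has these moments, use for instance $N(0,\max(\hat\mu_2(x_i),0))$.
- The bandwidth $\hat h_*$ minimizes $\|Y^*-A_hY^*\|^2$, and $\hat m_h^*=W_hY^*$.

The pilot is the regression function of the resample, so it needs some smoothness up to the boundary. For the kernel of order $k$ let
$$\phi_l(q)=\int(K_q-K)(v)\,(q-v)^l\,dv,\qquad q\ge0 .$$
These functions vanish for $q\ge1$. We assume:

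**(A4)** $\phi_k$ and $\phi_{k+1}$ have weak derivatives of order $k-1$ that are of bounded variation on $[0,\infty)$.

**Lemma 4.1** *Assume (A1)–(A4). Let $g$ be any data-driven bandwidth such that $n^{1/(2k+5)}g$ converges in probability to a positive constant. Then $d=\hat m_g-m$ satisfies (3.2) and (3.3) in probability.*

**Theorem 4.1** *Assume (A1), (A2), (A4), and (A3) for the kernels of orders $k$ and $k+2$. Put*
$$T_n=\sqrt{n\hat h}\,\big(\hat m_{\hat h}(x_0)-m(x_0)\big),\qquad T_n^*=\sqrt{n\hat h_*}\,\big(\hat m^*_{\hat h_*}(x_0)-\hat m_{\hat g}(x_0)\big).$$
*Then $T_n\xrightarrow{d}N(B,V)$ and*
$$\sup_z\big|P_*(T_n^*\le z)-P(T_n\le z)\big|=o_P(1).$$

The conditional quantiles $z_\alpha^*$ of $T_n^*$ therefore converge in probability to those of $N(B,V)$. Hence the interval
$$\Big[\hat m_{\hat h}(x_0)-\frac{z^*_{1-\alpha/2}}{\sqrt{n\hat h}},\ \ \hat m_{\hat h}(x_0)-\frac{z^*_{\alpha/2}}{\sqrt{n\hat h}}\Big]$$
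covers $m(x_0)$ with probability tending to $1-\alpha$. Studentizing both statistics by a variance estimate from the original sample gives the same interval. Sommerfeld's display adds the quantiles, but they must be subtracted when $B\ne0$.

We compare the hypotheses with the original ones. Sommerfeld's assumptions include (A1), (A3) and Hölder continuity of the kernels, and his Lemma 6.1 even differentiates $K$. We use (A3) for order $k+2$ only to obtain the limit of $n^{1/(2k+5)}\hat g$, which he requires of his pilot selector. His smoothness conditions on the higher moments and his nondegeneracy conditions on $\mu_2,\mu_3,\mu_4$ are not needed. In particular, the variance may be constant.

He does not specify how $K_q$ depends on $q$. The second half of (A2) and condition (A4) fill this gap. Both hold for uniformly Hölder boundary kernels whose weight functions $K_q(q-s)$, $s\ge0$, have bounded derivatives in $q$ up to order $k$. Differentiability of this kind is implicit in his use of $\hat m_g^{(k)}$ and of its integrated squared error. For $k=2$, (A4) already holds when $\phi_2,\phi_3$ are piecewise $C^2$, as for polynomial boundary kernels with coefficients smooth in $q\in[0,1]$. We do not claim that (A4) is the weakest possible condition, but it cannot be omitted.

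**Proposition 4.1** *For $k=2$ there are a model and kernels that satisfy all assumptions of Theorem 4.1 except (A4), and for which its conclusion is false.*

This example is not used in the proof of the theorem.

## 5 Proofs

If $y=f+e$ and $b=Af-f$, then
$$\|y-Ay\|^2-\|e\|^2=\|b\|^2+2\langle(A^T-I)b,e\rangle+\langle e,(A^TA-2A)e\rangle. \tag{5.1}$$
When we apply Lemma 6.1 to a supremum over $H$, we only exhibit envelopes $\bar c_J$ for the coefficients. These envelopes are at least $n^{-C}$, and by (2.1) the coefficients have Hölder constants at most $n^C$. The factor $M^\delta$ in that lemma is thus an arbitrarily small power of $n$.

### Proof of Lemma 2.1

Put $\xi=U-EU$, and let $G(\lambda)$ be the expression (5.1) for $y=U$, $e=\xi$ and $A=\tilde A_\lambda$. Since $EU=\mu_2+O(1/n)$, the corresponding vector $b$ is
$$b_\lambda=S_\lambda\mu_2-\mu_2+O(1/n)=O(\lambda).$$

The difference $G-EG$ is a sum of linear forms. One is in the $\xi_i$, with envelope $C/n$. For each lag $0\le l<n$ there is one in the variables $\xi_i\xi_{i+l}-E\xi_i\xi_{i+l}$, with envelope $C/(n(1+l))$. Within a form, each variable involves at most four errors and each error enters a bounded number of variables. So the variables split into a bounded number of independent families. Applying Lemma 6.1 to each family and summing over $l$ gives
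$$\sup_H|G-EG|=O_P(n^{\delta-1/2}\log n)=O_P(n^{-1/3}). \tag{5.2}$$

Each coordinate of $\tilde A_\lambda\xi$ has the form $\sum_{j\ge2}\alpha_j\xi_j$, with $\sum\alpha_j=1$, $|\alpha_j|\le C/(n\lambda)$ and at most $Cn\lambda$ nonzero terms. Hence $\sum\alpha_j^2\asymp1/(n\lambda)$. Its variance is at most $C\sum\alpha_j^2$ by 1-dependence. It is also at least $c\sum\alpha_j^2$. Indeed, $\xi_j$ equals $-\epsilon_{j-1}\epsilon_j$ plus functions of single errors, and these products are orthogonal to each other and to all such functions. Finally, $(\tilde A_\lambda\xi)_i$ is independent of $\xi_i$ for $i\ge4$. Therefore
$$EG(\lambda)=\|b_\lambda\|^2+E\|\tilde A_\lambda\xi\|^2+O(1/n),\qquad E\|\tilde A_\lambda\xi\|^2\asymp\frac1{n\lambda}.$$

From $G(\hat\lambda)\le G(n^{-1/2})$ and (5.2) we get
$$\|S_{\hat\lambda}\mu_2-\mu_2\|^2+\frac1{n\hat\lambda}=O_P(n^{-1/3}).$$
The functions $S_\lambda\mu_2-\mu_2$, $0\le\lambda\le1/2$, are equicontinuous, so $\|S_{\hat\lambda}\mu_2-\mu_2\|_\infty=o_P(1)$. Also $P(\hat\lambda\ge n^{-3/4})\to1$, so $\|W_{\hat\lambda}\xi\|_\infty=o_P(1)$ by Lemma 6.2. Together with (2.2) this proves the lemma. ∎

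### Proof of Proposition 3.1

Since $na^{2k+1}=1$,
$$\rho(h)\ge\max(h,a)^{2k},\qquad nh\rho(h)\ge\max(1,h/a). \tag{5.3}$$

*Step 1: the criterion.* Let $b_h=A_hf-f$. Taylor's formula gives $|S_hm-m|\le Ch^k$. So by (2.2) and (3.2), uniformly on $H$,
$$\|b_h\|^2=\|S_hm-m\|^2+o(\rho(h)),\qquad \|b_h\|_\infty\le Ca^{-9/20}\rho(h)^{1/2}.$$
As $A_h$ has zero diagonal, the right side of (5.1) equals
$$\|b_h\|^2+Z(h)+n^{-1}\sum_j\kappa_j(h)e_j^2,\qquad \kappa_j(h)=(A_h^TA_h)_{jj},$$
where $Z(h)$ collects the terms in $e_i$ and in $e_ie_j$, $i\ne j$. By (2.1) and (5.3), the coefficients of $Z(h)/\rho(h)$ have the envelopes
$$\bar c_i=\frac Cn\,a^{-k-9/20},\qquad \bar c_{ij}=\frac Cn\min\Big(1,\frac{na}{|i-j|}\Big).$$
Here $\sum\bar c_i^2\le Ca^{1/10}$ and $\sum\bar c_{ij}^2\le Ca$. Lemma 6.1 with $p=2$ yields $\sup_H|Z|/\rho=o_P(1)$.

Let $\kappa(h)$ be the sum of squares of row $\lceil n/2\rceil$ of $A_h$. This row has sum one and at most $Cnh$ nonzero entries, so $\kappa(h)\asymp1/(nh)$. All rows except the first and last $Cnh$ are shifts of it. Hence $\kappa_j=\kappa$ for all but $Cnh$ indices $j$. By the Cauchy–Schwarz inequality, (5.3) and (3.1),
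$$\Big|\frac1n\sum_j(\kappa_j-\kappa)e_j^2\Big|\le\frac{Ch^{1/2}}{nh}\Big(\frac1n\sum_je_j^4\Big)^{1/2}\le C\rho(h)\Big(\frac an\sum_je_j^4\Big)^{1/2}=o_P(\rho(h)).$$
By (3.1) and Chebyshev's inequality, $\|e\|^2\to\int\mu_2$ in probability. Thus, uniformly on $H$,
$$\|y-A_hy\|^2-\|e\|^2=R(h)+o_P(\rho(h)),\qquad R(h)=\|S_hm-m\|^2+\kappa(h)\int\mu_2. \tag{5.4}$$

*Step 2: the bandwidth.* As $h\to0$, the bounded function $h^{-k}(S_hm-m)$ equals $\beta m^{(k)}+o(1)$ uniformly on $[h,1-h]$. So $h^{-2k}\|S_hm-m\|^2\to c_1$ along every sequence $h=h_n\to0$. If $h_n$ has a positive limit, the same quantity has a positive limit by (A3) and the joint continuity of $S_hm(x)$. Passing to subsequences, we conclude that $\|S_hm-m\|^2\ge ch^{2k}$ on $H$, and hence $R\ge c\rho$.

Now (5.4) gives $R(\hat h)\le(1+o_P(1))R(h_0)$. The function $t\mapsto a^{-2k}R(ta)$ is at least $c(t^{2k}+1/t)$. It converges to $c_1t^{2k}+c_2/t$ uniformly on compact subsets of $(0,\infty)$, because $nh\kappa(h)$ is a Riemann sum for $\int K^2$ up to $o(1)$. The limit has the unique minimizer $t_0$, so $\hat h/a\to t_0$ in probability.

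*Step 3: the estimator.* By Step 2, (2.2) and (3.3),
$$\sqrt{n\hat h}\,\big(W_{\hat h}f(x_0)-f(x_0)\big)\xrightarrow{P}B.$$
Put $X(h)=\sqrt{nh_0}\,W_he(x_0)$. By (3.1), the variance of $X(h_0)$ tends to $V$, and the fourth moments of its summands add up to $o(1/(na^2))=o(1)$. Lyapunov's theorem gives $X(h_0)\xrightarrow{d}N(0,V)$.

For $h\in[h_0/2,2h_0]$ we have $w_j(x_0,h)=h^{-1}\int_{I_j}K((x_0-s)/h)\,ds$. On this range at most $Cnh_0$ weights are not identically zero, and (A2) gives
$$|w_j(x_0,h)-w_j(x_0,h')|\le\frac C{nh_0}\Big|\frac{h-h'}{h_0}\Big|^\gamma .$$
For $0<\eta\le1$, apply Lemma 6.1 with $M=1$ and with $\bar c_j=C\eta^\gamma(nh_0)^{-1/2}$ on these indices. It yields
$$E\sup_{|t|\le1/2}\big|X(h_0(1+\eta t))-X(h_0)\big|^2\le C\eta^{2\gamma}.$$
Since $\eta$ is arbitrary and $\hat h/h_0\to1$ in probability, $X(\hat h)-X(h_0)=o_P(1)$. Slutsky's theorem completes the proof. ∎

### Proof of Lemma 4.1

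We may work on an event where $g\asymp n^{-1/(2k+5)}$. Then $g\le Ca^{5/9}$, since $k\ge2$. Moreover, $g^{k+2}\asymp(ng)^{-1/2}$ is smaller than $a^k=(na)^{-1/2}$ by a power of $n$.

Extend $m$ to a $C^{k+2}$ function on $\mathbb R$. In $S_gm(x)$ write $K_q=K+(K_q-K)$. The second part occurs only for $x<g$ and annihilates polynomials of degree less than $k$. Expanding $m$ at $0$ in that part, and arguing likewise at $1$, we get $S_gm-m=u+O(g^{k+2})$, where
$$u(x)=\int K(v)\{m(x-gv)-m(x)\}\,dv+\sum_{l=k}^{k+1}\frac{m^{(l)}(0)}{l!}\,g^l\phi_l(x/g)+\text{(the analogous sum at 1)}. \tag{5.5}$$
By (2.2), $d=S_gm-m+W_g\epsilon+O(1/n)$. So Lemma 6.2 gives
$$\max_{0\le i\le n}|d(x_i)-u(x_i)|=o_P(a^k).$$
As $\rho\ge a^{2k}$, it suffices to verify (3.2) and (3.3) for $u$. This function is $O(g)$ and has a bounded Lipschitz constant, so by (2.2) we may replace $A_h$ and $W_h$ by $S_h$.

The integral in (5.5) has $k$-th derivative $O(g)$. Together with (A4), this shows that $u^{(k-1)}$ has total variation at most $Cg$ on $[0,1]$. Let $\tau(x)$ be its variation on $[x-h,x+h]\cap[0,1]$. Since $S_h$ reproduces polynomials of degree less than $k$, Taylor's formula with integral remainder gives
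$$|S_hu(x)-u(x)|\le Ch^{k-1}\tau(x).$$
We have $\tau\le Cg$. Each point lies in at most $Cnh$ of the windows around $x_1,\dots,x_n$, so also $n^{-1}\sum_i\tau(x_i)\le Cgh$. By (5.3),
$$\|S_hu-u\|_\infty^2\le Cg^2h^{2k-2}\le Ca^{-8/9}\rho(h),\qquad \|S_hu-u\|^2\le Cg^2h^{2k-1}\le Ca^{1/9}\rho(h).$$
This proves (3.2). The boundary sums vanish near $x_0$, so $\tau(x_0)\le Cgh$ for $h\le2h_0$. This proves (3.3). ∎

### Proof of Theorem 4.1

We apply Proposition 3.1 three times.

With $d=0$ and $e=\epsilon$, it gives $T_n\xrightarrow{d}N(B,V)$.

With the same data and $k+2$ in place of $k$, it shows that $n^{1/(2k+5)}\hat g$ converges in probability to a positive constant.

Finally take $d=\hat m_{\hat g}-m$ and $e=\epsilon^*$ under $P_*$. Let $\Delta_n$ be the sum of the left sides of (3.1)–(3.3). By (A1), $\|Y\|_\infty=O_P(n^\delta)$ for every $\delta>0$. Hence Lemma 2.1, (2.3) and Lemma 4.1 give $\Delta_n=o_P(1)$. Choose constants $\eta_n\to0$ with $P(\Delta_n\le\eta_n)\to1$. The proposition applies to every sequence of samples taken from these events. So, uniformly on these events, the conditional distribution function of $T_n^*$ converges to that of $N(B,V)$.

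The limit is continuous, so both convergences are uniform in $z$. ∎

### Proof of Proposition 4.1

Take $m(x)=x^2+x^4$, $K(v)=\frac34(1-v^2)_+$, standard normal errors, and any kernels of orders $4$ and $r$ satisfying (A2). Condition (A3) holds for orders $2$ and $4$, because $S_hm(1/2)\ne m(1/2)$ in both cases. Also $B\neq0$.

Let $\phi$ be supported in $[1/4,3/4]$, equal to $|q-1/2|^{7/8}$ near $1/2$, and smooth elsewhere. By adding to $K1_{[-1,q]}$ a combination of four fixed smooth functions supported in $[-1,0]$, we can prescribe the moments of $K_q$ of orders $0$ to $3$. Choose them so that the kernel has order two, $\phi_2=\phi$ and $\phi_3=0$. At the right end make both functions zero. Then (A2) holds with $\gamma=7/8$.

Write $g=\hat g$. The only boundary term in (5.5) is $u_1(x)=g^2\phi(x/g)$, and the proof of Lemma 4.1 applies to $d-u_1$. Condition on samples as in the preceding proof, requiring also that $g/a^{5/9}$ tend to its positive limit. We have $A_hu_1-u_1=D_h+O(n^{-7/8})$, where $D_h=S_hu_1-u_1$. From $|\phi(q)|\le C|q-1/2|^{7/8}$ and $|\phi''(q)|\le C|q-1/2|^{-9/8}$ we get
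$$|D_h(x)|\le Ca^{5/8}h^2(h+|x-g/2|)^{-9/8}. \tag{5.6}$$

In Step 1 this adds $Cn^{-1}a^{-11/8}(a+|x_i-g/2|)^{-9/8}$ to $\bar c_i$, and the squares of these terms sum to $O(a)$. Further,
$$\|D_h\|^2\le Ca^{5/4}h^{11/4}\le C\rho(h),\qquad |\langle D_h,S_hm-m\rangle|\le Ca^{5/8}h^{31/8}\le Ca^{1/2}\rho(h).$$
Thus (5.4) holds in the resample with $R(h)+\|D_h\|^2$ in place of $R(h)$.

For $h=ta$, bounded $s$ and large $n$,
$$D_h(g/2+hs)=g^{9/8}h^{7/8}\psi(s),\qquad \psi(s)=\int K(v)|s-v|^{7/8}dv-|s|^{7/8},$$
and $\psi(0)>0$. With (5.6) this gives $a^{-4}\|D_{ta}\|^2\to c_3t^{11/4}$ locally uniformly, where $c_3>0$. The limit criterion in Step 2 becomes $c_1t^4+c_2/t+c_3t^{11/4}$. It is strictly convex, and its minimizer $t_1$ is smaller than $t_0$.

Since $u_1$ vanishes near $x_0$, Step 3 applies with $t_1$ in place of $t_0$. The bootstrap limit is therefore $N((t_1/t_0)^{5/2}B,V)$, whereas $T_n\xrightarrow{d}N(B,V)$. ∎

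## 6 Two technical lemmas

We use the inequality of Bonami (1970); see O'Donnell (2014, Theorem 9.21). It states that a polynomial $Q$ of degree at most two in independent symmetric signs satisfies $\|Q\|_{L^\nu}\le(\nu-1)\|Q\|_{L^2}$ for all $\nu\ge2$.

**Lemma 6.1** *Let $\xi_1,\dots,\xi_n$ be independent and centred. Let $J$ range over the index sets with one or two elements, and put $\xi_J=\prod_{j\in J}\xi_j$. On a compact interval of length at most one, let $Z(t)=\sum_Jc_J(t)\xi_J$, where*
$$|c_J(t)|\le\bar c_J,\qquad |c_J(s)-c_J(t)|\le M\bar c_J|s-t|^\gamma,\qquad M\ge1 .$$
*Then for $p\ge2$ and $0<\delta\le1$,*
$$\big\|\sup_t|Z(t)|\big\|_{L^p}\le C(p,\gamma,\delta)\,M^\delta\Big(\sum_J\bar c_J^2\,\|\xi_J\|_{L^p}^2\Big)^{1/2}.$$

**Proof.** Let $\zeta=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. Since $E(\zeta_J\mid\xi)=\xi_J$, Jensen's inequality allows us to replace $\xi$ by $\zeta$. By symmetry we may then multiply the $\zeta_j$ by independent random signs. Condition on $\zeta$, put $\Sigma^2=\sum\bar c_J^2\zeta_J^2$, and fix $\nu>\max(p,1/(\gamma\delta))$.

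By Bonami's inequality, the value of $Z$ at the left endpoint has conditional $L^\nu$ norm at most $\nu\Sigma$. Divide the interval into $2^l$ equal parts. The increment of $Z$ over each part has norm at most
$$\nu\Sigma\min(2,M2^{-l\gamma})\le2\nu\Sigma M^\delta2^{-l\gamma\delta}.$$
The largest of these increments has norm at most $2^{l/\nu}$ times this bound. By binary expansion and continuity, $\sup|Z|$ is at most the absolute value at the endpoint plus the sum over $l\ge0$ of the largest increments. The resulting series converges, so $\sup|Z|$ has conditional $L^p$ norm at most $CM^\delta\Sigma$. Finally, Minkowski's inequality gives
$$\|\Sigma\|_{L^p}^2\le\sum\bar c_J^2\|\zeta_J\|_{L^p}^2\le16\sum\bar c_J^2\|\xi_J\|_{L^p}^2. \qquad ∎$$

**Lemma 6.2** *Assume (A2). Let $\xi_1,\dots,\xi_n$ be centred, with uniformly bounded moments of each order, and suppose that they split into a bounded number of independent families. Then for nonrandom $h_1=h_1(n)\in H$ and every $\delta>0$,*
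$$\max_{0\le i\le n}\ \sup_{h_1\le h\le1/2}|W_h\xi(x_i)|=O_P\big(n^\delta(nh_1)^{-1/2}\big).$$

**Proof.** Fix $i$. By (2.1), Lemma 6.1 applies to each family with $\bar c_j=C/(nh_1+n|x_i-x_j|)$ and $M=Cn^3$. We have $\sum_j\bar c_j^2\le C/(nh_1)$. Taking the maximum over $i$ multiplies the $L^p$ bound by at most $(n+1)^{1/p}$, and $p$ is arbitrary. ∎

## References

Boente, G. & Fraiman, R. (1995). Asymptotic distribution of data-driven smoothers in density and regression estimation under dependence. *Canad. J. Statist.* 23, 383–397.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 335–402.

Bunke, O. (1997). Cited here from Sommerfeld (1997).

Gasser, T. & Müller, H.-G. (1979). Kernel estimation of regression functions. *Lecture Notes in Math.* 757, 23–68.

Hall, P. & Kang, K.-H. (2001). Bootstrapping nonparametric density estimators with empirically chosen bandwidths. *Ann. Statist.* 29, 1443–1468.

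Härdle, W. & Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* 13, 1465–1481.

Härdle, W. & Marron, J. S. (1991). Bootstrap simultaneous error bars for nonparametric regression. *Ann. Statist.* 19, 778–796.

Jain, N. C. & Marcus, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. *J. Funct. Anal.* 19, 216–231.

Lee, J., Ryu, S., Lee, J. & Jeon, J. M. (2026). Pointwise confidence intervals and bandwidth selection for kernel density and regression estimation on Riemannian manifolds. arXiv:2612.43616.

Martins-Filho, C. & Saraiva, P. (2014). On asymptotic normality of the local polynomial regression estimator with stochastic bandwidths. arXiv:1409.0055.

Neumann, M. H. (1992). Cited here from Sommerfeld (1997).

Neumann, M. H. (1995). Automatic bandwidth choice and confidence intervals in nonparametric regression. *Ann. Statist.* 23, 1937–1959.

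Nolan, D. & Pollard, D. (1987). U-processes: rates of convergence. *Ann. Statist.* 15, 780–799.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* 12, 1215–1230.

Sommerfeld, V. (1997). Construction of automatic confidence intervals in nonparametric heteroscedastic regression by a moment-oriented bootstrap. Discussion Paper 97-22, Sonderforschungsbereich 373, Humboldt-Universität zu Berlin.
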